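# The Optimal Heavy-Traffic Exponents of Fixed-Size Non-preemptive Markovian Service Rate Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markovian Service Rate (MSR) policy schedules multiresource jobs by following a finite Markov chain that never observes the queue lengths. Chen, Grosof and Berg showed that, when jobs can be preempted, such a policy achieves mean response time of the optimal order $1/\varepsilon$ at load $1-\varepsilon$. For non-preemptible jobs they proved throughput-optimality, and left open how best to move between schedules.

We determine the order of the best mean response time of a non-preemptive MSR policy with a fixed, sufficiently large number of states. We assume Poisson arrivals, exponential service requirements, and a fixed mix of finitely many job types. The answer is always $\Theta(\varepsilon^{-\gamma})$, with
$$\gamma\in\Big\{2,\ \tfrac43,\ \tfrac87,\ \tfrac{16}{15},\ \dots\Big\}\cup\{1\}.$$
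The exponent is computed by a sequence of linear programs over the set of schedules. Every value in the list occurs, even with a single resource. The optimal order is attained by a policy that remembers only its current schedule and switches on several time scales. For one four-type workload on 34 cores, this policy achieves $\Theta(\varepsilon^{-4/3})$, while the original construction gives $\Omega(\varepsilon^{-2})$ for any fixed switching routes and any switching rate.

## 1 Introduction

A cloud server runs many jobs at once, each holding some cores, memory and bandwidth until it finishes. The scheduler must keep choosing a set of jobs that fits on the server, called a *schedule*. Chen, Grosof and Berg [1] proposed making this choice with a finite continuous-time Markov chain (CTMC) designed offline. The resulting *Markovian Service Rate* (MSR) policies are cheap to run and can be analyzed one job type at a time.

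How good can these policies be at load $\rho=1-\varepsilon$? For preemptible jobs, [1] achieves mean response time of order $1/\varepsilon$, within a constant factor of MaxWeight. For non-preemptive MSR (nMSR) policies, [1] proves throughput-optimality and analyzes any given policy, but does not determine what the best policy achieves.

### 1.1 The Problem: Switching Without Preemption

The nMSR policies of [1] have a few *working states*, joined by *switching routes* along which jobs finish one at a time. One parameter $\alpha$ sets the rate of switching. The optimization of the routes is left to future work.

To see what is at stake, take a server with 34 cores and four job types that need 7, 8, 10 and 17 cores. Write a schedule as a vector $u$ of job counts. Let the offered load be $(1-\varepsilon)x$, where $x=(\frac12,1,\frac12,1)$. Every schedule satisfies
$$u_1+u_2+u_3+2u_4\le 4,$$
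and $x$ satisfies this with equality. Call a schedule *full* if it does too. A stable policy spends only an $O(\varepsilon)$ fraction of its time in schedules that are not full.

The vector $x$ is the midpoint of $(0,2,0,1)$ and $(1,0,1,1)$. A policy can alternate between these two at rate $\alpha$ by way of the full schedule $(1,1,0,1)$. Doing so distorts the service mix by order $\alpha$. If the distortion is left uncorrected, stability forces $\alpha=O(\varepsilon)$.

The policy can instead correct it by spending an order-$\alpha$ fraction of its time in $(0,3,1,0)$ and $(0,0,0,2)$. A round trip to these schedules passes through schedules that are not full. The trips therefore occur at rate $O(\varepsilon)$, and each must last for a time of order $\alpha/\varepsilon$.

Heuristically, the service process now has variance rate $1/\alpha+\alpha^2/\varepsilon$, and the queue length is this rate divided by $\varepsilon$. The choice $\alpha=\varepsilon^{1/3}$ gives $\varepsilon^{-4/3}$.

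### 1.2 Our Goal: The Best Possible nMSR Policy

This heuristic raises two questions. First, could a more elaborate chain do better? It might have many states per schedule, use very fast timers, or react to arrivals. Second, could the correction itself need correcting, on a third time scale? We answer both questions, up to constant factors, for all policies with a bounded number of states.

### 1.3 Our Solution: The Depth of a Workload

We assign each workload a *depth* $d\in\{1,2,\dots\}\cup\{\infty\}$, and set
$$\gamma_d=\frac{2^d}{2^d-1},\qquad \gamma_\infty=1.$$
We make three contributions.

- Section 5 constructs an nMSR policy with one state per schedule whose mean response time is $O(\varepsilon^{-\gamma_d})$.
- Section 6 proves a matching lower bound for all nMSR policies with a bounded number of states, even if the chain is redesigned at every load.
- Section 7 shows that every depth occurs with one resource. On the workloads it constructs, with $2\le d<\infty$, the construction of [1] loses a factor $\Omega(\varepsilon^{-(2-\gamma_d)})$.

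| Policy | Workloads | Mean response time |
|---|---|---|
| Preemptive MSR [1] | All | $\Theta(\varepsilon^{-1})$ |
| Single-rate nMSR construction of [1] | Finite depth, Pareto-maximal mix | $\Omega(\varepsilon^{-2})$, Theorem 4 |
| **Best nMSR of large fixed size** | **All** | $\Theta(\varepsilon^{-\gamma_d})$, Theorems 1 and 2 |

*Table 1: Heavy-traffic behavior of MSR policies.*

## 2 Prior Work

**MSR Policies.** The closest work is [1], whose model we use. Yao, Kowalik and Grosof [2] extend the throughput-optimality of nMSR policies to continuous resource requirements. Both [2] and [3] observe that ignoring queue lengths leads to high response times. We know of no published result that determines the best heavy-traffic order of the nMSR class.

**Policies That Observe the Queues.** MaxWeight has queue lengths of order $1/\varepsilon$ [5], and Xie et al. [6] give a preemptive policy for known job durations. Randomized-Timers [4] and Quickswap [3] are non-preemptive. Switches with reconfiguration delays are studied in [7]. Our lower bound does not apply to any of these policies.

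**Markov-Modulated Queues.** Queue length formulas based on the Poisson equation appear in [8, 9] and underlie the analysis in [1]. Lemma 6 below is a bound of this known kind, and Lemma 8 is the standard resource-pooling bound [5]. We include their proofs for completeness.

**Variability of Markov Chains.** Aldous and Shepp [10] bound how regular an $N$-state timer can be. Macieszczak [11] bounds asymptotic variances of occupation times in terms of holding times. We need a finite-horizon bound that assumes no control of second moments, which is Lemma 7. Its proof uses two existing devices: Fourier perturbation of a Markov operator [13], and estimating a sum one simple cycle at a time, as in [12].

**Iterated Reduction.** Our definition of depth resembles facial reduction [14]. Our exponents arise from repeated square roots, as do Sturm's error bounds for linear matrix inequalities [15]. Alternating between linear programs and strongly connected components is also a known technique for dynamic graphs [16] and vector addition systems [17]. We use no results from these four papers.

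## 3 Model

### 3.1 Workloads

There are $K$ job types, with nonnegative demand matrix $\mathbf D$ and server capacity vector $\mathbf P$. The set of schedules is
$$\mathcal S=\{u\in\mathbb Z_+^K: u\mathbf D\le \mathbf P\}.$$
We assume that $\mathcal S$ is finite and contains each unit vector $e_i$. Type-$i$ service requirements are exponential with rate $\mu_i$.

Fix a *job mix* $x\in\mathrm{Conv}(\mathcal S)$ with positive coordinates, such that $tx\notin \mathrm{Conv}(\mathcal S)$ for all $t>1$. Type-$i$ jobs arrive as a Poisson process of rate
$$\lambda_i=(1-\varepsilon)\mu_i x_i,\qquad 0<\varepsilon\le \tfrac12 .$$
This is the heavy-traffic regime of [1]. A *workload* is the triple $(\mathcal S,\mu,x)$.

We call $x$ *Pareto-maximal* if no other point of $\mathrm{Conv}(\mathcal S)$ dominates it coordinatewise. Theorems 1 and 2 do not assume this.

### 3.2 Scheduling Policies

An *nMSR policy* has a modulating process $m(t)$ on $N$ states. Each state $s$ carries a schedule $u(s)\in\mathcal S$. Let $Q_i$ be the number of type-$i$ jobs in the system.

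In state $s$ there are $u_i(s)$ slots of type $i$, and $\min(Q_i,u_i(s))$ of them hold jobs. Each slot has a *potential completion* at rate $\mu_i$. At that moment its job, if any, departs.

The modulating process may jump at arrivals, at potential completions, and at its own exponential timers, whose rates are arbitrary functions of $s$. The law of the next state $s'$ depends only on $s$ and on the kind and job type of the event. Non-preemption requires that

- $u(s')\ge u(s)-e_i$ at a type-$i$ potential completion, and
- $u(s')\ge u(s)$ at every other event.

Thus $m(t)$ is itself a CTMC. We assume it is irreducible, with generator $G$ and stationary law $\pi$. For a real or complex function $h$ of the state, its Dirichlet form is
$$\mathcal E(h)=\frac12\sum_{s\ne s'}\pi(s)G(s,s')\,|h(s')-h(s)|^2=-\operatorname{Re}\sum_s\pi(s)\,\overline{h(s)}\,(Gh)(s). \tag{1}$$

### 3.3 Depth

The *switching graph* on $\mathcal S$ has an arc $u\to v$ whenever $v\neq u$ and $v\ge u-e_i$ for some $i$. Every change of schedule follows an arc. The *components* of a set $U\subseteq\mathcal S$ are the strongly connected components of the subgraph induced by $U$. The whole set $\mathcal S$ is one component.

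For $\nu\in\mathbb R_+^{\mathcal S}$ and $C\subseteq\mathcal S$, define the *surplus*
$$\sigma_i(\nu,C)=\sum_{u\in C}\nu(u)(u_i-x_i),\qquad \sigma_i(\nu)=\sigma_i(\nu,\mathcal S).$$

**Definition 1 (Depth).** Let $\mathcal P_0=\{\nu\in\mathbb R_+^{\mathcal S}:\sigma_i(\nu)\ge0\text{ for all }i\}$. Given the cone $\mathcal P_k$, let
$$\mathcal S_k=\{u:\nu(u)>0\text{ for some }\nu\in\mathcal P_k\},\qquad I_k=\{i:\sigma_i(\nu)=0\text{ for all }\nu\in\mathcal P_k\}.$$
The cone $\mathcal P_{k+1}$ consists of those $\nu\in\mathcal P_0$ that vanish outside $\mathcal S_k$ and satisfy:

- **(B1)** $\sigma_i(\nu,C)=0$ for every $i\in I_0$ and every component $C$ of $\mathcal S_k$;
- **(B2)** $\sigma_i(\nu,C)=0$ for every $i\in I_k$ and every component $C$ of $\mathcal S_0$.

The *depth* $d$ is the least $k$ with $\mathcal P_k=\{0\}$. If there is no such $k$, then $d=\infty$.

Intuitively, $\nu$ describes how a policy divides its time. A policy that rarely leaves $\mathcal S_k$ rarely changes component, so it must serve the right mix within each component. Types outside $I_0$ have spare capacity, and face only the weaker condition (B2).

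Since $x\in\mathrm{Conv}(\mathcal S)$, we have $d\ge1$. The cones are nested, by induction. Indeed, if $\mathcal P_k\subseteq\mathcal P_{k-1}$, then $\mathcal S_k\subseteq\mathcal S_{k-1}$ and $I_k\supseteq I_{k-1}$. Each component of $\mathcal S_k$ then lies within a component of $\mathcal S_{k-1}$, so $\mathcal P_{k+1}\subseteq\mathcal P_k$.

The pair $(\mathcal S_k,I_k)$ determines $\mathcal P_{k+1}$ and can change at most $|\mathcal S|+K$ times. Hence the sequence of cones is eventually constant. Each round takes $|\mathcal S|+K$ linear programs.

### 3.4 Performance Metrics

Let $\mathbb E[Q]=\sum_i\mathbb E[Q_i]$, taken in a stationary version of the system. If there is none, set $\mathbb E[Q]=\infty$. By Little's Law, mean response time has the same order as $\mathbb E[Q]$.

We write $a\lesssim b$ if $a/b$ is bounded above by a constant that depends only on the workload.

### 3.5 Summary of Modeling Assumptions

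The workload is fixed while $\varepsilon$ varies. The states, schedules and rates of a policy may all depend on $\varepsilon$. We do not treat the BackFilling and setup-time variants of [1].

## 4 Overview of Results

**Response Time Results.** Our two main theorems hold for every workload.

**Theorem 1.** *For a workload of depth $d$ and every $\varepsilon$, there is an nMSR policy with state space $\mathcal S$ such that $\mathbb E[Q]\lesssim\varepsilon^{-\gamma_d}$.*

**Theorem 2.** *For a workload of depth $d$ and every $\varepsilon$, every nMSR policy with $N$ states satisfies*
$$\mathbb E[Q]\gtrsim\max\{\varepsilon^{-1},\ \varepsilon^{-\gamma_d}/N\}.$$

For any fixed $N\ge|\mathcal S|$, the optimum over policies with at most $N$ states is therefore $\Theta(\varepsilon^{-\gamma_d})$. Allowing $\varepsilon^{-o(1)}$ states does not change the exponent. In particular, the constant-competitiveness theorem of [1] extends to nMSR policies of bounded size exactly when $d=\infty$. We do not claim that the dependence on $N$ in Theorem 2 is tight.

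**Separation Results.** Depth $\infty$ occurs in Section 7.2. The next theorem supplies all other depths.

**Theorem 3.** *For every integer $d\ge1$, there is a workload of depth $d$ with one resource, $2d$ job types and a Pareto-maximal mix. The service rates may be arbitrary.*

To compare with [1], we formalize its construction. Start from an nMSR policy $q(1)$ that does not depend on $\varepsilon$ and does not react to arrivals. Its states are divided into working and switching states, and its mean schedule conditional on being in a working state is $x$. Multiplying all rates out of working states by $\alpha$ gives a *single-rate family* $q(\alpha)$. When $x$ is Pareto-maximal, the selection procedure of [1] produces such a family for each choice of switching routes.

**Theorem 4.** *Suppose $x$ is Pareto-maximal and $d<\infty$. Then every single-rate family has $\inf_\alpha\mathbb E[Q]=\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$.*

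The intermediate exponents in our examples occur at special mixes, on the boundary of the convex hull of a component. They persist, however, under certain perturbations much larger than $\varepsilon$.

**Proposition 5.** *Suppose $x$ is Pareto-maximal and $d<\infty$, and fix $N\ge|\mathcal S|$. Let $y=y(\varepsilon)$ lie in the affine hull of $\mathcal S_0$, with $\|y-x\|=o(\varepsilon^{1-\gamma_d/2})$. With arrival rates $(1-\varepsilon)\mu_iy_i$, the optimal $\mathbb E[Q]$ over nMSR policies with at most $N$ states is still $\Theta(\varepsilon^{-\gamma_d})$ as $\varepsilon\to0$.*

**Where the exponents come from.** Both main proofs use the same scales. Given $L\ge1/\varepsilon$, define
$$\delta_k=\varepsilon L^{1-2^{-k}},\qquad\text{so that}\qquad\delta_0=\varepsilon,\quad\delta_{k+1}^2=L\varepsilon\,\delta_k. \tag{2}$$
Roughly, a bounded-size policy with queue length $L$ can spend a fraction $\delta_k$ of its time outside $\mathcal S_k$, and no more. For finite $d$ the set $\mathcal S_d$ is empty, so $\delta_d$ must reach order one. This happens at $L=\varepsilon^{-\gamma_d}$.

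## 5 Layered nMSR Policies

This section proves Theorem 1. We begin with a queue length bound in terms of the function that [1] calls relative completions.

**Lemma 6.** *Suppose an nMSR policy has slack $z_i=\mathbb E_\pi[u_i]-(1-\varepsilon)x_i>0$ for every type $i$. Let $h_i$ solve $-Gh_i=\mu_i(u_i-\mathbb E_\pi[u_i])$ with $\mathbb E_\pi[h_i]=0$. Then a stationary version exists, and*
$$\mathbb E[Q_i]\lesssim 1+\|h_i\|_\infty+\frac{1+\mathcal E(h_i)}{z_i}.$$

*Proof.* See Appendix A. ∎

### 5.1 Constructing the Policy

We specify the stationary law and the probability flow of the modulating process, and then read off its rates. Both are sums of *layers*.

Let $\mathcal S_{-1}=\mathcal S$, and let $\nu_{-1}$ be uniform on $\mathcal S$ with total mass $\frac12$. For $0\le k<d$, choose $\nu_k\in\mathcal P_k$ of total mass one that is positive on $\mathcal S_k$ and has $\sigma_i(\nu_k)>0$ for all $i\notin I_k$. Such a vector is obtained by adding one witness for each requirement and normalizing.

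For $-1\le k<d$, choose a nonnegative circulation $F_k$ that is positive exactly on the arcs inside components of $\mathcal S_k$. For example, add up one cycle through each such arc. Scale $F_k$ so that
$$\sum_vF_k(u,v)\le\tfrac12\big(\min_i\mu_i\big)\,\nu_k(u)\qquad\text{for all }u.$$

None of these choices depends on $\varepsilon$. The load enters only through the layer weights $a_k$. Take $L=\varepsilon^{-\gamma_d}$ in (2).

- If $d<\infty$, set $a_k=\delta_{k+1}$ for $-1\le k\le d-1$.
- If $d=\infty$, fix $k^*\ge1$ with $\mathcal P_{k^*}=\mathcal P_{k^*+1}$. Set $a_{-1}=\varepsilon$, $a_0=\delta_1=\sqrt\varepsilon$ and $a_{k^*}=1$, and omit all other layers.

In both cases $a_{-1}=\varepsilon$, $a_0=\delta_1$, and the largest weight is $1$. The policy has state space $\mathcal S$ and rates
$$G(u,v)=\frac{\sum_ka_kF_k(u,v)}{\sum_ka_k\nu_k(u)}.$$

These rates define an nMSR policy. An arc with $v\ge u$ is driven by a timer. An arc with $v_i=u_i-1$ is taken at a type-$i$ potential completion with probability $G(u,v)/(\mu_iu_i)$. By our scaling, these probabilities sum to at most $\frac12$.

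The chain is irreducible because $F_{-1}$ is positive on every arc. Since each $F_k$ is a circulation, the stationary law is $\pi=\bar a^{-1}\sum_ka_k\nu_k$, with a normalizer satisfying $1\le\bar a\lesssim1$.

### 5.2 Analysis of the Policy

*Proof of Theorem 1.* Fix a type $i$, and write $h=h_i$ and $\mathcal E=\mathcal E(h_i)$.

**Slack.** We have $z_i=\varepsilon x_i+\bar a^{-1}\sum_ka_k\sigma_i(\nu_k)$. Here $\sigma_i(\nu_{-1})\ge-x_i/2$, and all other surpluses are nonnegative. Therefore
$$z_i\gtrsim\varepsilon,\qquad\text{and}\qquad z_i\gtrsim a_k\ \text{ for each layer }k\ge0\text{ with }i\notin I_k. \tag{3}$$

**Oscillation of $h$.** Each arc inside a component of $\mathcal S_k$ carries flow $\pi(u)G(u,v)\gtrsim a_k$. By (1),
$$|h(u)-h(v)|^2\lesssim\mathcal E/a_k\qquad\text{for }u,v\text{ in the same component of }\mathcal S_k. \tag{4}$$
Since $h$ has mean zero, the case $k=-1$ gives $\|h\|_\infty^2\lesssim\mathcal E/\varepsilon$. The second expression in (1) gives
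$$\mathcal E=\frac{\mu_i}{\bar a}\sum_ka_kJ_k,\qquad\text{where }J_k=\sum_u\nu_k(u)(u_i-x_i)h(u). \tag{5}$$
In particular $\mathcal E\lesssim\|h\|_\infty$, and hence $\|h\|_\infty\lesssim1/\varepsilon\le L$.

**The Dirichlet form.** We have two bounds on $J_k$. First, $J_k^2\lesssim\mathcal E/\varepsilon$ always holds. Second, suppose $\nu_k$ is supported on $\mathcal S_l$ and has zero type-$i$ surplus on each component of $\mathcal S_l$. Subtracting a constant from $h$ on each component then leaves $J_k$ unchanged, so (4) gives $J_k^2\lesssim\mathcal E/a_l$.

We claim that every layer satisfies
$$a_k^2J_k^2\lesssim Lz_i\,\mathcal E. \tag{6}$$
For $k\le0$, the first bound gives $a_k^2J_k^2\lesssim\delta_1^2\mathcal E/\varepsilon=L\varepsilon\mathcal E$, which suffices by (3). For $k\ge1$ and $d<\infty$, there are three cases.

1. If $i\in I_0$, then (B1) allows $l=k-1$. So $a_k^2J_k^2\lesssim\delta_{k+1}^2\mathcal E/\delta_k=L\varepsilon\mathcal E$.
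2. If $i\in I_{k-1}\setminus I_0$, then (B2) allows $l=0$. Since $L\delta_1^2=(L\varepsilon)^2\ge1$, we get $a_k^2J_k^2\lesssim\mathcal E/\delta_1\le L\delta_1\mathcal E$. In this case $z_i\gtrsim\delta_1$.
3. If $i\notin I_{k-1}$, then $a_k^2J_k^2\lesssim\delta_{k+1}^2\mathcal E/\varepsilon=L\delta_k\mathcal E$. In this case $z_i\gtrsim\delta_k$.

For $d=\infty$ and $k=k^*$, we use $\nu_k\in\mathcal P_{k+1}$ and $L=1/\varepsilon$. If $i\in I_0$, then (B1) allows $l=k$, so $J_k^2\lesssim\mathcal E=L\varepsilon\mathcal E$. If $i\in I_k\setminus I_0$, the argument of case 2 applies. If $i\notin I_k$, then $z_i\gtrsim1$ and $J_k^2\lesssim L\mathcal E$. This proves (6).

Combining (5) and (6) gives $\mathcal E\lesssim Lz_i$. Lemma 6 now yields $\mathbb E[Q_i]\lesssim L=\varepsilon^{-\gamma_d}$. ∎

## 6 Response Time Lower Bounds for nMSR Policies

This section proves Theorem 2. We show that a policy with short queues must nearly satisfy each round of Definition 1, over successively shorter time windows.

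### 6.1 A Balance Lemma for Markov Chains

Suppose the time integral of a function of a Markov chain stays small over a long window. The next lemma shows that, over a shorter window, so does the part of the integral collected in any set that the chain seldom leaves.

**Lemma 7.** *Let $m(t)$ be a stationary CTMC on $N$ states, let $f$ be a real function, and let $X(t)=\int_0^tf(m(t'))\,dt'$. Suppose $\xi,\eta>0$ satisfy*
$$\mathbb E\big|e^{\mathrm i\xi X(t)}-1\big|\le\eta\qquad\text{for all }t\le T.$$
*Let $A$ be a set of states, let $0<T'\le T/N$, and let $W$ count the exits from $A$ during $[0,T']$. With probability at least $1-46\eta$,*
$$\xi\,\Big|\int_0^{T'}(f1_A)(m(t))\,dt\Big|\le3+\sqrt{NWT'/T}.$$

*Proof.* Let $g_t(s)=\mathbb E[e^{\mathrm i\xi X(t)}\mid m(0)=s]$, which satisfies $\partial_tg_t=Gg_t+\mathrm i\xi fg_t$. Define $\varphi=T^{-1}\int_0^Tg_t\,dt$ and $r=(g_T-1)/T$. Then
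$$G\varphi+\mathrm i\xi f\varphi=r,\qquad|\varphi|\le1,\qquad\mathbb E_\pi|\varphi-1|\le\eta,\qquad\mathbb E_\pi|r|\le\eta/T. \tag{7}$$
Because $\mathrm i\xi f|\varphi|^2$ is purely imaginary, (1) gives $\mathcal E(\varphi)=-\operatorname{Re}\mathbb E_\pi[\bar\varphi r]\le\eta/T$.

Let $\Delta_t=\varphi(m(t))-\varphi(m(t-))$ and $V=\sum_{0<t\le T'}|\Delta_t|^2$. Then $\mathbb E[V]=2T'\mathcal E(\varphi)\le2\eta T'/T$.

Set $\psi(s)=1/\varphi(s)$ if $s\in A$ and $|\varphi(s)|\ge\frac12$, and set $\psi(s)=0$ otherwise. Define
$$J=\sum_{0<t\le T'}\psi(m(t-))\Delta_t,\qquad M=J-\int_0^{T'}(\psi\,G\varphi)(m(t))\,dt.$$
The variable $M$ is a compensated sum of jumps, and $|\psi|\le2$. Hence $\mathbb E|M|^2\le4\mathbb E[V]\le8\eta$. By (7),
$$\mathrm i\xi\int_0^{T'}(f\psi\varphi)(m(t))\,dt=\int_0^{T'}(\psi r)(m(t))\,dt+M-J. \tag{8}$$

By Markov's inequality, the four bounds
$$\Big|\int_0^{T'}(\psi r)(m(t))\,dt\Big|\le1,\qquad|M|\le1,\qquad|\varphi(m(0))-1|\le\tfrac14,\qquad V\le\frac{T'}{16T}$$
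fail with probabilities at most $2\eta$, $8\eta$, $4\eta$ and $32\eta$, respectively. Assume that all four hold. In particular, $NV\le\frac1{16}$.

Erase loops from the trajectory in the order in which they close. This partitions its jumps into simple cycles and one simple path. Each piece $c$ has at most $N$ jumps. Let $\ell_c$ and $V_c$ be the sums of $|\Delta_t|$ and $|\Delta_t|^2$ over the piece. By Cauchy–Schwarz, $\ell_c^2\le NV_c$.

Applying the same erasure to $[0,t]$ shows that $|\varphi(m(t))-\varphi(m(0))|\le\sqrt{NV}\le\frac14$ for all $t\le T'$. Thus $|\varphi|\ge\frac12$ and $\psi\varphi=1_A$ along the whole trajectory. It remains to bound $J$, which we do piece by piece.

- A cycle outside $A$ contributes zero.
- On a cycle inside $A$, the increments $\Delta_t$ sum to zero and $\psi$ varies by at most $4\ell_c$. The cycle contributes at most $4\ell_c^2$ in modulus. Together, these cycles contribute at most $4NV\le\frac14$.
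- Every other cycle contains an exit from $A$. Counting the path, at most $W+1$ pieces remain. Each contributes at most $2\ell_c$, for a total of at most
$$2\sqrt{(W+1)NV}\le\tfrac12+\tfrac12\sqrt{NWT'/T}.$$

Substituting these bounds into (8) proves the lemma. ∎

### 6.2 From Queue Lengths to Occupation Times

**Lemma 8.** *Every nMSR policy has $\mathbb E[Q]\gtrsim1/\varepsilon$.*

*Proof.* See Appendix A. ∎

Now consider a sequence of stationary systems with the same workload and finite $\mathbb E[Q]$. The load, the policy and $N$ may vary along the sequence. We write $Y=O_{\mathbb P}(b)$ if $\mathbb P(|Y|>\kappa b)\to0$ as $\kappa\to\infty$, uniformly along the sequence. Set
$$B=\max\{\mathbb E[Q],1/\varepsilon\},\qquad T_0=B/\varepsilon.$$
By Lemma 8, $B\lesssim\mathbb E[Q]$.

Let $\tau(t)\in\mathbb R_+^{\mathcal S}$ record the time spent in each schedule during $[0,t]$. Define the cumulative surplus and unused service of type $i$ by
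$$X_i(t)=\sigma_i(\tau(t)),\qquad Z_i(t)=\int_0^t\big(u_i(m(t'))-Q_i(t')\big)^+dt'.$$
The queue dynamics give
$$Q_i(t)-Q_i(0)=\mu_i\big(Z_i(t)-X_i(t)-\varepsilon x_it\big)+M_i(t),$$
where $M_i$ is a martingale with $\mathbb E[M_i(t)^2]\lesssim t$. Since $T_0\le B^2$, it follows that
$$\mathbb E|X_i(t)-Z_i(t)|\lesssim B\qquad\text{for all }t\le T_0. \tag{9}$$
As $Z_i\ge0$, the negative part of $X_i(t)$ is $O_{\mathbb P}(B)$ for these $t$.

We will use Hoffman's bound [18]: for a fixed feasible system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times that point's largest constraint violation. Applied to $\mathcal P_0$, it gives
$$\operatorname{dist}(\tau(T_0),\mathcal P_0)=O_{\mathbb P}(B). \tag{10}$$

**Lemma 9.** *Suppose $T\le T_0$ and $\operatorname{dist}(\tau(T),\mathcal P_j)=O_{\mathbb P}(B)$. Then the following hold.*

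*(a) The time spent outside $\mathcal S_j$ during $[0,T]$ is $O_{\mathbb P}(B)$.*

*(b) For $i\in I_j$, we have $X_i(t)=O_{\mathbb P}(B)$, with tail bounds uniform in $t\le T$.*

*(c) For each component $C$ of $\mathcal S_j$, there is a set $\bar C\subseteq\mathcal S$ with $\bar C\cap\mathcal S_j=C$ such that, for any $T'\le T$, the schedule exits $\bar C$ at most $1+O_{\mathbb P}(BT'/T)$ times during $[0,T']$.*

*Proof.* Every $\nu\in\mathcal P_j$ vanishes outside $\mathcal S_j$, which gives (a).

For $i\in I_j$, the functional $\sigma_i$ vanishes on $\mathcal P_j$, so $X_i(T)=O_{\mathbb P}(B)$. By (9), $Z_i(T)=O_{\mathbb P}(B)$. Since $Z_i$ is nondecreasing, a second use of (9) gives (b).

For (c), prune the switching graph by deleting every arc that starts outside $\mathcal S_j$ and lowers a coordinate. Let $\bar C$ be the strongly connected component of the pruned graph that contains $C$.

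Suppose $u$ and $v$ are consecutive visits to $\mathcal S_j$ along a walk in the pruned graph. Only the first step between them can lower a coordinate. Hence either $v=u$, or $u\to v$ is an arc. It follows that $\bar C\cap\mathcal S_j=C$.

Let $R(t)$ count the jumps along deleted arcs during $[0,t]$. A walk that leaves $\bar C$ and returns must use a deleted arc. The number of exits during $[0,T']$ is therefore at most $1+R(T')$.

The jumps counted by $R$ occur at potential completions outside $\mathcal S_j$. Their intensity is bounded by a workload constant $c$ outside $\mathcal S_j$, and is zero inside. Stopping when the time outside $\mathcal S_j$ exceeds $\kappa B$, we get
$$\mathbb P(R(T)>\kappa^2B)\le\mathbb P(\text{time outside }\mathcal S_j\text{ in }[0,T]>\kappa B)+c/\kappa.$$
By (a), $R(T)=O_{\mathbb P}(B)$.

Finally, take $n=\lfloor T/T'\rfloor$ consecutive blocks of length $T'$. The increments of $R$ over these blocks have the same law. If $R(T)\le\kappa B$, then at most $n/\kappa$ of them exceed $\kappa^2B/n$. Averaging over the blocks gives
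$$\mathbb P(R(T')>\kappa^2B/n)\le\mathbb P(R(T)>\kappa B)+1/\kappa.$$
Thus $R(T')=O_{\mathbb P}(BT'/T)$. ∎

### 6.3 Induction on the Depth

*Proof of Theorem 2.* By Lemma 8, it remains to show that $N\,\mathbb E[Q]\gtrsim\varepsilon^{-\gamma_d}$ when $d<\infty$. Suppose this fails. Then there is a sequence of systems along which $L=NB$ satisfies $L\varepsilon^{\gamma_d}\to0$.

Define $\delta_k$ by (2) with this $L$, and let $T_k=B/\delta_k$. We have $\delta_d=(L\varepsilon^{\gamma_d})^{1/\gamma_d}\to0$, so we may assume $\delta_d\le1$. For $k<d$,
$$\frac{T_{k+1}}{T_k}=L^{-2^{-k-1}}\le L^{-2^{-d}}=\frac{\delta_d}{\varepsilon L}\le\frac1N,\qquad\frac{NB\,T_{k+1}^2}{T_0T_k}=\frac{L\varepsilon\delta_k}{\delta_{k+1}^2}=1. \tag{11}$$

We prove by induction that
$$\operatorname{dist}(\tau(T_k),\mathcal P_k)=O_{\mathbb P}(B)\qquad\text{for }0\le k\le d. \tag{12}$$
The base case is (10). Assume (12) for some $k<d$. By Hoffman's bound, it suffices to show that $\tau(T_{k+1})$ violates each constraint of $\mathcal P_{k+1}$ by $O_{\mathbb P}(B)$. The constraints of $\mathcal P_0$ are covered by (9), and the support constraint by Lemma 9(a).

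We treat (B1) and (B2) together. Let $(j,l)$ be $(k,0)$ or $(0,k)$. Let $C$ be a component of $\mathcal S_j$, and let $i\in I_l$. Apply Lemma 7 with
$$f(s)=u_i(s)-x_i,\qquad T=T_l,\qquad T'=T_{k+1},\qquad A=\{s:u(s)\in\bar C\}.$$

The condition $T'\le T/N$ holds by (11). By Lemma 9(b), for each $\eta>0$ the remaining hypothesis holds with $\xi=c_\eta/B$, where $c_\eta>0$ is constant along the sequence. By Lemma 9(c) and (11),
$$\frac{NWT_{k+1}}{T_l}\le1+O_{\mathbb P}\Big(\frac{NB\,T_{k+1}^2}{T_jT_l}\Big)=O_{\mathbb P}(1).$$
Since $\eta$ is arbitrary, Lemma 7 gives $\sigma_i(\tau(T_{k+1}),\bar C)=O_{\mathbb P}(B)$. The set $\bar C\setminus C$ lies outside $\mathcal S_j$, so Lemma 9(a) lets us replace $\bar C$ by $C$. This proves (12).

Now take $k=d$. We have $\mathcal P_d=\{0\}$, while the entries of $\tau(T_d)$ sum to $T_d$. Hence $T_d/B=1/\delta_d$ is bounded, contradicting $\delta_d\to0$. ∎

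## 7 Workloads of Every Depth

### 7.1 Computing the Depth of a Pareto-Maximal Mix

Throughout this section, $x$ is Pareto-maximal. Then every $I_k$ contains all types, and (B1) implies (B2).

For $U\subseteq\mathcal S$, let $\operatorname{core}(U)$ be the union of the supports of all distributions on $U$ with mean $x$. It consists of the points of $U$ on the smallest face of $\mathrm{Conv}(U)$ that contains $x$, and is empty if $x\notin\mathrm{Conv}(U)$. Definition 1 becomes
$$\mathcal S_0=\operatorname{core}(\mathcal S),\qquad\mathcal S_{k+1}=\bigcup_{C\text{ a component of }\mathcal S_k}\operatorname{core}(C),$$
and $d$ is the first $k$ with $\mathcal S_k=\emptyset$.

The components are also easy to describe. By Pareto-maximality, no schedule in $\mathcal S_0$ is dominated by another schedule. An arc within $\mathcal S_0$ therefore never decreases the number of jobs. It preserves that number exactly when it is a *swap* $u\to u-e_i+e_j$, and swaps are reversible. So the components of any subset of $\mathcal S_0$ are its connected components under swaps.

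### 7.2 Two Example Systems

**The example of [1].** The capacity is $(20,15,50)$, the demands are $(3,7,1)$, $(4,1,1)$ and $(10,1,5)$, and $x=(\frac12,2,1)$. Every schedule satisfies $6u_1+5u_2+13u_3\le26$. Equality holds only at $(1,4,0)$ and $(0,0,2)$, whose midpoint is $x$.

These two schedules form $\mathcal S_0$ and are not related by a swap, so $d=1$. No choice of routes or rates gives a bounded-size policy better than order $\varepsilon^{-2}$. This is consistent with the report in [1] that the choice of routes had little effect in this example.

**The 34-core server.** Take the server of Section 1.1, with the mix
$$x(\theta)=\big(\tfrac12-\theta,\ 1+\theta,\ \tfrac12,\ 1\big),\qquad-1<\theta<\tfrac12.$$
This is the midpoint of $(0,0,0,2)$ and $(1-2\theta,2+2\theta,1,0)$. The latter point is in the relative interior of the quadrilateral with corners $(4,0,0,0)$, $(0,4,0,0)$, $(0,3,1,0)$ and $(2,0,2,0)$. Hence $x(\theta)$ is Pareto-maximal, and $\mathcal S_0$ is the set of all full schedules.

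A swap between full schedules preserves $u_4$. Any 8-core or 10-core job can be swapped for a 7-core job. So there are three components, one for each value of $u_4$. Only the component with $u_4=1$ can have $x(\theta)$ in its convex hull. It is
$$C=\{(2,0,0,1),\ (1,1,0,1),\ (0,2,0,1),\ (1,0,1,1)\}.$$
In the coordinates $(u_2,u_3)$, its convex hull is the triangle $u_2,u_3\ge0$, $u_2+2u_3\le2$. This gives Table 2.

| Mix | $\mathcal S_1$ | Depth | Optimal order |
|---|---|---|---|
| $\theta<0$ | $C$ | $\infty$ | $\varepsilon^{-1}$ |
| $\theta=0$ | $\{(0,2,0,1),(1,0,1,1)\}$ | $2$ | $\varepsilon^{-4/3}$ |
| $\theta>0$ | $\emptyset$ | $1$ | $\varepsilon^{-2}$ |

*Table 2: Three exponents on one server.*

By Proposition 5, the order $\varepsilon^{-4/3}$ persists whenever $\theta=o(\varepsilon^{1/3})$.

### 7.3 Increasing the Depth

*Proof of Theorem 3.* We construct single-resource workloads by induction. They have positive integer demands $D=(D_1,\dots,D_K)$, integer capacity $P\ge2$, and a Pareto-maximal mix satisfying $D\cdot x<P$.

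For $d=1$, take $D=(2,5)$, $P=5$ and $x=(1,\frac12)$. Then $\mathcal S_0=\{(2,0),(0,1)\}$ and $\mathcal S_1=\emptyset$.

Given such a workload of depth $d$, we add two job types and raise the depth by one. Write $|v|=\sum_iv_i$, and let
$$V_t=\{v\in\mathbb Z_+^K:D\cdot v\le tP\},$$
so that $V_1=\mathcal S$. Choose an integer $r\ge2$ such that $rx_i\ge1$ for all $i$ and $r(P-D\cdot x)\ge\sum_iD_i$. Every integer vector within $\ell_\infty$-distance one of $rx$ then belongs to $V_r$. Hence $rx$ is interior to $\mathrm{Conv}(V_r)$.

Let $a=rP+1$ and $b=(a+1)P$. The new workload has types $0,\dots,K+1$, with
$$D'=(a,\ a+D_1,\dots,a+D_K,\ b),\qquad P'=rb,\qquad x'=(P-|x|,\ x,\ r-1).$$
Each job fits on the server. The mix $x'$ is positive because $|x|\le D\cdot x<P$. Also $D'\cdot x'=rb-(P-D\cdot x)<P'$.

**The set $\mathcal S'_0$.** For $0\le t\le r$, a nonnegative integer vector $u=(v_0,v,r-t)$ is a schedule exactly when
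$$a(v_0+|v|)+D\cdot v\le tPa+tP.$$
Since $tP<a$, this forces $v_0+|v|\le tP$. Every schedule therefore satisfies $u_0+\dots+u_K+Pu_{K+1}\le rP$. Equality holds exactly on the sets
$$\Phi_t=\{(tP-|v|,\ v,\ r-t):v\in V_t\},\qquad0\le t\le r.$$

The point $x'$ lies in $\mathrm{Conv}(\Phi_1)$. The inequality has positive coefficients, so $x'$ is Pareto-maximal. In the coordinates $(v,t)$ on this face,
$$(x,1)=\big(1-\tfrac1r\big)(0,0)+\tfrac1r(rx,r).$$
This is an interior point of the full-dimensional pyramid with apex $\Phi_0$ and base $\mathrm{Conv}(\Phi_r)$. Hence $\mathcal S'_0=\bigcup_t\Phi_t$.

**The later sets.** A schedule in $\Phi_t$ has $r+t(P-1)$ jobs, so swaps preserve $t$. Each $\Phi_t$ is connected, because any job of type $1,\dots,K$ can be swapped for a job of type $0$. The components of $\mathcal S'_0$ are thus the sets $\Phi_t$. Only $\Phi_1$ has $x'$ in its convex hull.

The injective affine map $v\mapsto(P-|v|,v,r-1)$ sends $\mathcal S$ onto $\Phi_1$ and $x$ to $x'$. It therefore sends $\mathcal S_0$ onto $\mathcal S'_1$.

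Two images differ by a swap exactly when the original schedules differ by a swap or by a single job. The second possibility cannot occur within $\mathcal S_0$. So the map preserves the components and cores of subsets of $\mathcal S_0$, and sends $\mathcal S_k$ onto $\mathcal S'_{k+1}$ for every $k$. The new depth is $d+1$. ∎

### 7.4 The Cost of a Single Switching Rate

*Proof of Theorem 4.* Constants in this proof may depend on the family. Let $\pi_{\rm w}$ and $\pi_{\rm s}$ be the restrictions of the stationary law of $q(1)$ to its working and switching states. The stationary law of $q(\alpha)$ is proportional to $\pi_{\rm w}+\alpha\pi_{\rm s}$. By assumption, $\pi_{\rm w}$ has zero surplus for every type.

If $\pi_{\rm s}$ had nonnegative surplus for every type, Lemma 6 would give $\mathbb E[Q]=O(1/\varepsilon)$ under $q(1)$. This contradicts Theorem 2. So some surplus is negative. Finite $\mathbb E[Q]$ requires nonnegative slack, which forces $\alpha=O(\varepsilon)$ as $\varepsilon\to0$.

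Take any sequence with $\varepsilon\to0$ and finite $\mathbb E[Q]$. Define $B$ and $T_0$ as in Section 6.2, and let $T'=\sqrt B/\varepsilon$. For small $\varepsilon$ we have $T'\le T_0/N$. The mean time in switching states during $[0,T']$ is $O(\varepsilon T')=O(B)$.

Next, $x\notin\mathcal S$, since otherwise the point mass at $x$ would belong to every $\mathcal P_k$. Each working state $s$ thus has $u_i(s)\ne x_i$ for some $i$. By (10) and Lemma 9(b), we can apply Lemma 7 with $f=u_i-x_i$, $T=T_0$ and $A=\{s\}$.

The number of exits is $W=O_{\mathbb P}(\varepsilon T')$, so $NWT'/T_0=O_{\mathbb P}(1)$. The time spent in $s$ during $[0,T']$ is therefore $O_{\mathbb P}(B)$.

Summing over all states gives $\sqrt B/\varepsilon=T'=O(B)$. Hence $\mathbb E[Q]\gtrsim B=\Omega(\varepsilon^{-2})$. ∎

## 8 Conclusion

For every workload, the best nMSR policy of sufficiently large fixed size has mean response time $\Theta(\varepsilon^{-\gamma_d})$. The workload's depth determines both this exponent and the switching rates that attain it. On the workloads of Theorem 3 with $d\ge2$, using several time scales improves on a single switching rate by a power of $1/\varepsilon$.

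Several questions remain. Our constants depend on the workload and are not optimized. Our construction works with all of $\mathcal S$, which can be exponentially large in $K$, and we do not know the complexity of computing the depth from the demands alone. We also do not know which exponents occur once BackFilling is allowed.

## Appendix A: Proofs of Lemmas 6 and 8

Let $\mathcal G$ be the generator of $(m,Q_1,\dots,Q_K)$. This is a countable-state chain with bounded jump rates.

We use the following standard drift criterion [19, 20]. Suppose $V,f,g\ge0$, $g$ is bounded, and $\mathcal GV\le-f+g$. Then every stationary law satisfies $\mathbb E[f]\le\mathbb E[g]$. If $f$ has finite sublevel sets, a stationary law exists.

*Proof of Lemma 6.* Let $\beta=\max_{u\in\mathcal S}\|u\|_\infty$ and $Y_i=Q_i-h_i(m)-\|h_i\|_\infty-\beta$. Then
$$\mathcal GY_i=-\mu_iz_i+\mu_i\big(u_i(m)-Q_i\big)^+.$$
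Whenever the last term is nonzero, $Y_i\le0$. Applying $(a+b)^2\le2a^2+2b^2$ to the jumps of $Y_i$, we obtain
$$\mathcal G(Y_i^2)\le-2\mu_iz_iY_i+2(\lambda_i+\mu_i\beta)+2\sum_{s'\ne m}G(m,s')\big(h_i(s')-h_i(m)\big)^2.$$

Since $Y_i-Q_i$ is bounded, the drift criterion applies. Used on $\sum_iY_i^2$, it shows that a stationary law exists. Used on $Y_i^2$, it gives
$$2\mu_iz_i\,\mathbb E[Y_i]\le2(\lambda_i+\mu_i\beta)+4\mathcal E(h_i).$$
Finally, $\mathbb E[Q_i]=\mathbb E[Y_i]+\|h_i\|_\infty+\beta$. ∎

*Proof of Lemma 8.* Take a supporting hyperplane of $\mathrm{Conv}(\mathcal S)$ at $x$. Since $x>0$ and $\mathcal S$ is closed under removing jobs, the outward normal $w$ is nonnegative. Scale it so that $\langle w,u\rangle\le1=\langle w,x\rangle$ for all $u\in\mathcal S$.

Let $Y=\sum_iw_iQ_i/\mu_i$. Then $\mathcal GY\ge-\varepsilon$, and so
$$\mathcal G(Y^2)\ge-2\varepsilon Y+\sum_i\lambda_iw_i^2/\mu_i^2.$$
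If $\mathbb E[Q]<\infty$, then $\mathbb E[\mathcal G(Y^2)]=0$, by dominated convergence applied to $\min(Y^2,n)$. Since $\lambda_i\ge\mu_ix_i/2$, we conclude that $\mathbb E[Q]\gtrsim\mathbb E[Y]\gtrsim1/\varepsilon$. ∎

## Appendix B: Proof of Proposition 5

**Upper bound.** Use the notation of Section 5, where $\delta_1=\varepsilon^{1-\gamma_d/2}$. Write
$$y-x=\sum_{u\in\mathcal S_0}\omega(u)u,\qquad\text{with }\sum_u\omega(u)=0\text{ and }\|\omega\|\lesssim\|y-x\|=o(\delta_1).$$
Replace $\nu_0$ by $\nu_0+\bar a\omega/\delta_1$. Each entry changes by a factor $1+o(1)$, so the rates remain implementable for small $\varepsilon$.

The mean schedule moves by $y-x$. Under the new arrival rates, each slack therefore changes by $\varepsilon(y_i-x_i)=o(\varepsilon)$, and (3) still holds. The rest of the proof of Theorem 1 uses only that $\nu_0$ is bounded.

**Lower bound.** Suppose $\mathbb E[Q]=o(\varepsilon^{-\gamma_d})$ along a sequence. Repeat Section 6 with
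$$B=\max\Big\{\mathbb E[Q],\ \frac1\varepsilon,\ \frac{\|y-x\|_\infty^2}{\varepsilon^2}\Big\}=o(\varepsilon^{-\gamma_d}),\qquad X_i(t)=\int_0^t\big(u_i(m(t'))-y_i\big)\,dt',$$
and with $f=u_i-y_i$ in Lemma 7. Equations (9) and (11) hold as before.

Since $x$ is a Pareto-maximal point of a polytope, the smallest face containing it is exposed by a strictly positive vector $w$. Scale $w$ so that $\langle w,u\rangle\le1$ on $\mathcal S$, with equality exactly on $\mathcal S_0$. Then $\langle w,y\rangle=1$, and
$$\sum_iw_iX_i(T_0)+\sum_u\big(1-\langle w,u\rangle\big)\tau_u(T_0)=0.$$
By (9), every term has negative part $O_{\mathbb P}(B)$. Hence every term is $O_{\mathbb P}(B)$. This gives the three conclusions of Lemma 9 for $j=0$ and $T=T_0$, which is all that the induction uses from its base case.

The remaining steps estimate surpluses over windows of length at most $T_1$. On these windows, recentering between $y$ and $x$ changes a surplus by at most $\|y-x\|_\infty T_1\le B$. So (12) holds for $1\le k\le d$, and we reach the same contradiction. ∎
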